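\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper, left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}
\title{Sharp Regret Exponents of Entropy Regularized Exploration for Linear-Quadratic Control with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy regularization is a standard way to make a reinforcement learning agent explore. In linear-quadratic (LQ) control it produces Gaussian policies whose covariance does not depend on the state. This paper asks how efficiently such policies explore a discounted LQ problem with Gaussian multiplicative noise. The answer depends on an index $\beta\in(0,d)$, defined by the negative moments of the optimal closed loop in state dimension $d$. First, we prove lower bounds on the regret over $N$ episodes. The order is $N^{1/2}$ for learners that explore only by changing the gain, $N^{\min\{\beta/(2+\beta),\,1/2\}}$ for learners that use entropy regularized policies, and $N^{\beta/(2+2\beta)}$ for unrestricted learners. Second, we give algorithms that attain these orders. The bounds match up to constants, except for a factor $\sqrt{\log N}$ for the middle class at $\beta=2$. Hence entropy regularization is polynomially better than gain perturbation exactly when $\beta<2$, and it is polynomially suboptimal under every temperature schedule. Switching the temperature on only near the origin is optimal. We also determine how additive noise restores the rate $\sqrt N$.
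\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent pays for its information, because the actions that reveal an unknown environment usually differ from the actions that control it best. LQ control is the basic model in which this price can be computed. Policy gradient methods are known to converge for LQ problems without noise \cite{Fazel} and with multiplicative noise \cite{Gravell}. Convergence, however, does not measure the cost incurred during learning. That cost is measured by the regret.

For additive noise the regret is well understood. Certainty equivalence with Gaussian probing has square root regret \cite{Mania}, and this order cannot be improved in general \cite{Simchowitz,Cassel,Ziemann}. The obstruction is that a fixed linear feedback does not identify the system \cite{Polderman}. Polylogarithmic regret is possible with extra structure, such as partial knowledge of the dynamics \cite{Cassel}, a time-varying optimal gain that identifies the system \cite{Basei}, or a singular input penalty \cite{Vignola}.

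Entropy regularization derives the probing signal from the objective \cite{Wang,Guo}. Szpruch et al.\ \cite{Szpruch} schedule the temperature to obtain regret $\widetilde O(\sqrt N)$ over $N$ episodes with additive noise. Bhole et al.\ \cite{Bhole} study the shape of the resulting covariance. For a scalar diffusion with state- and control-dependent volatility on a finite horizon, Huang et al.\ \cite{Huang} obtain $\widetilde O(N^{3/4})$. Our starting point is the paper of Diaz, Li and Zhang \cite{Diaz}. They consider a discounted problem with a scalar state and purely multiplicative noise, where the regularized optimal policy is $\Nor(-K^*x,\Sigma^*)$. Their algorithm SB-RPG plays policies of this form, but estimates the gradient in $K$ by perturbing the gain.

In that model the noise of the system shrinks with the state, while the noise of the policy does not. This suggests a question. \emph{Does the randomness supplied by the entropy term explore better than gain perturbation, and does it explore optimally?}

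This paper answers the question in every state dimension $d$, and makes two contributions. First, we prove regret lower bounds for three nested classes of learners. For purely multiplicative noise they read as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Learner & Policy within an episode & Order of regret\\ \hline
linear & $u=-Kx$ & $N^{1/2}$\\
Gaussian & $u\sim\Nor(-Kx,\Sigma)$ & $N^{\min\{\beta/(2+\beta),\,1/2\}}$ \quad ($\beta\ne2$)\\
unrestricted & arbitrary & $N^{\beta/(2+2\beta)}$\\ \hline
\end{tabular}
\end{center}
For $d=1$, the index $\beta\in(0,1)$ solves $\gamma\,\E|F|^{-\beta}=1$, where $\gamma$ is the discount factor and $F$ is the random optimal closed-loop multiplier. Second, we attain all three orders. Both results extend uniformly to an additive noise of any level $\omega\in[0,1]$. For instance, the unrestricted rate becomes $N^{\beta/(2+2\beta)}+\omega\sqrt N$. In the scalar model of \cite{Diaz}, the Gaussian exponent is always below $1/3$ and the optimal exponent is always below $1/4$. We know of no earlier work that exhibits such a continuum of exponents in LQ control, or a polynomial separation of these classes.

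The rates have a short heuristic explanation. At a state of size $s$, a probe of size $s$ gives a constant amount of information and costs $s^2$. An episode reaches such a state with probability about $s^\beta$. Thus $N$ episodes give $Ns^\beta$ useful samples, and the estimation error costs $s^{-\beta}$ in total. A constant covariance $s^2$ costs $Ns^2$, whereas probing only at small states costs $Ns^{2+\beta}$. Optimizing $s$ gives the two exponents. The main difficulty is to show that a learner gains nothing by steering toward the origin, where information is cheap.

Several ingredients are borrowed. Exploring when it is cheap is the principle of opportunistic bandits \cite{Wu}, where the price is exogenous. Here the price is the controlled state. Power laws governed by the root of a moment Lyapunov function, and the associated homogeneous eigenfunctions, go back to Kesten \cite{Kesten} and to Baxendale and Stroock \cite{Baxendale}. Our lower bound uses the perturbation of \cite{Simchowitz}, which preserves the optimal closed loop. Least squares on second moments is used in \cite{Xing,Coppens}.

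Section \ref{sec:form} formulates the problem and defines $\beta$. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:upper} gives the matching algorithms. Section \ref{sec:example} evaluates the exponents in an example. The theorems are proved in the main text and the lemmas in the Appendix.

\section{Formulation}\label{sec:form}

This section describes the control problem, the learning protocol and the index $\beta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or linear map. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed problem data and, in Section \ref{sec:upper}, on the inputs $K_0,\varrho$. They never depend on $N$, $\omega$ or the policy.

Let $x_t\in\RR^d$, $u_t\in\RR^n$ and $z_t=(x_t,u_t)$. The system is
\begin{equation}\label{eq:state}
x_{t+1}=Ax_t+Bu_t+W_tz_t+\omega w_t .
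\end{equation}
Here the $W_t$ are i.i.d.\ centered Gaussian $d\times(d+n)$ matrices, $w_t\sim\Nor(0,I)$, and $\omega\in[0,1]$. The initial state satisfies $|x_0|=1$ and $\E x_0x_0^\top\succ0$. All these variables are independent. We assume that the multiplicative noise is nondegenerate:
\[
\Phi(z):=\E[Wzz^\top W^\top]\succ0\qquad\text{for all }z\neq0 .
\]
By compactness, $c|z|^2I\preceq\Phi(z)\preceq C|z|^2I$. The model of \cite{Diaz} with Gaussian noise is the case $d=1$, $\omega=0$, $W_tz_t=\mathsf Cx_tw^x_t+u_t^\top\mathsf Dw^u_t$. It is nondegenerate when $\mathsf C\ne0$ and $\mathsf D$ is invertible.

We interpret the discount factor $\gamma\in(0,1)$ as a survival probability. An \emph{episode} consists of the transitions at times $t<\zeta$, where $\zeta$ is independent of everything else, is not revealed in advance, and satisfies $\PP(\zeta>t)=\gamma^t$. A policy $\pi$ may be randomized and history dependent. For $Q,R\succ0$, its cost is
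\[
f(\pi)=\E\sum_{t<\zeta}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)=\E\sum_{t\ge0}\gamma^t\big(x_t^\top Qx_t+u_t^\top Ru_t\big).
\]
Put $\theta=[A\ B]$ and $M=\theta+W$, and define $F_K$ by $F_Kx=M(x,-Kx)$. The admissible set $\Omega$ consists of the gains $K$ for which $X\mapsto\gamma\E F_K^\top XF_K$ has spectral radius below one. We assume $\Omega\neq\emptyset$.

The second moment map $\M(Z)=\E MZM^\top$ acts on symmetric matrices and has adjoint $\M^*(P)=\E M^\top PM$. Partition $G(P)=\operatorname{diag}(Q,R)+\gamma\M^*(P)$ according to $(x,u)$. The Algebraic Riccati Equation (ARE) and its gain are
\begin{equation}\label{eq:ARE}
P=\Ric(P):=G_{xx}-G_{xu}G_{uu}^{-1}G_{ux},\qquad H=G_{uu},\qquad K^*=H^{-1}G_{ux}.
\end{equation}
The next statement is classical, see \cite{DeKoning}. We include the proof because we apply it to arbitrary policies.

\begin{theorem}[Optimal control and excess cost]\label{thm:opt}
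The ARE has a unique positive definite solution $P$, and $K^*\in\Omega$ is optimal. With $v_t=u_t+K^*x_t$, every policy satisfies
\begin{equation}\label{eq:excess}
r(\pi):=f(\pi)-\min f=\E\sum_{t<\zeta}v_t^\top Hv_t\in[0,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Since $x^\top\Ric(P)x=\min_uz^\top G(P)z$, the map $\Ric$ is monotone and concave on positive semidefinite matrices, and $\Ric(0)=Q$. Its iterates from $0$ increase and are bounded by the cost matrix of any admissible gain. They therefore converge to a solution $P\succeq Q$.

Let $P'\succ0$ be another solution, and let $a$ be maximal with $P'\succeq aP$. If $a<1$, then $P'\succeq\Ric(aP)\succeq aP+(1-a)Q$, which contradicts maximality. So $P'\succeq P$, and by symmetry $P'=P$. The inequality $P-\gamma\E F_{K^*}^\top PF_{K^*}\succeq Q$ gives $K^*\in\Omega$.

Let $J(x)=x^\top Px+\gamma\omega^2\Tr P/(1-\gamma)$. From $z^\top G(P)z=x^\top Px+v^\top Hv$, induction on $l$ gives
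\[
\E\sum_{t<l}\gamma^t(x_t^\top Qx_t+u_t^\top Ru_t)+\gamma^l\E J(x_l)=\E J(x_0)+\E\sum_{t<l}\gamma^tv_t^\top Hv_t .
\]
If $f(\pi)<\infty$, then $\gamma^l\E J(x_l)\to0$ because $Q\succ0$. Otherwise both sides tend to infinity.
\end{proof}

If the term $\tau\log\pi(u_t|x_t)$ is added to the running cost, then \eqref{eq:excess} and the Gibbs variational principle give the entropy regularized optimum $\Nor(-K^*x,\frac\tau2H^{-1})$ of \cite{Diaz}. We regard the entropy as a device for exploration, and measure performance by the unregularized excess cost $r$.

\begin{lemma}[ARE perturbation]\label{lem:ARE}
For every linear map $\M'$ in a neighborhood of $\M$, the Riccati iteration from $0$ converges to the unique positive definite solution of the ARE for $\M'$. The triple $(P,H,K^*)$ is a smooth function of $\M'$ there, and $H\succeq R$.
\end{lemma}

Write $F=F_{K^*}$, and let $F_1,F_2,\dots$ be independent copies of $F$.

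\begin{lemma}[The index $\beta$]\label{lem:beta}
For $0\le b<d$, the limit $\lambda(b)=\lim_t(\E|F_t\cdots F_1x|^{-b})^{1/t}$ exists and does not depend on $x\ne0$. There is a unique $\beta\in(0,d)$ with
\begin{equation}\label{eq:beta}
\gamma\lambda(\beta)=1 .
\end{equation}
Moreover, there is a continuous function $h$ on $\RR^d\setminus\{0\}$, positively homogeneous of degree $-\beta$, such that
\[
|x|^{-\beta}\le h(x)\le C|x|^{-\beta},\qquad \gamma\,\E h(Fx)=h(x).
\]
\end{lemma}

A \emph{learner} knows $Q,R,\gamma,\omega$ and observes all transitions $(z_t,x_{t+1})$, $t<\zeta$. Before episode $k$ it selects a policy $\pi_k$, using the earlier episodes and its own randomness. Its regret is the random variable
\[
\Reg_N=\sum_{k=1}^Nr(\pi_k).
\]
The learner is \emph{Gaussian} if every $\pi_k$ has the form $\Nor(-K_kx,\Sigma_k)$ with $\Sigma_k\succeq0$, and \emph{linear} if in addition $\Sigma_k=0$. The rule that selects $(K_k,\Sigma_k)$ is arbitrary. Thus the Gaussian class covers every temperature schedule, and every algorithm that fixes $(K,\Sigma)$ for a rollout as SB-RPG does. The linear class covers gain perturbation, and also optimism and Thompson sampling with one gain per episode. The rates of the three classes are
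\begin{equation}\label{eq:rates}
\begin{gathered}
\rho_{\rm lin}=\sqrt N,\qquad \rho_{\rm all}=N^{\frac{\beta}{2+2\beta}}+\omega\sqrt N,\\
\rho_{\rm Gauss}=\begin{cases}N^{\frac\beta{2+\beta}}+\omega^{1-\beta/2}\sqrt N,&\beta<2,\\ \sqrt N,&\beta\ge2.\end{cases}
\end{gathered}
\end{equation}
Since the exponents depend on the system, optimality is meant in the local minimax sense. Both bounds are proved over
\[
\Theta_N=\{\theta':\|\theta'-\theta\|\le1/\log N\},
\]
with the law of $W$ held fixed. Under $\theta'$, the regret is computed for $\theta'$. The symbols $P,H,K^*,v,\beta,h$ always refer to $\theta$.

\section{Regret Lower Bounds for the Three Classes of Learners}\label{sec:lower}

We bound the information that a policy can collect at a given excess cost. Information is cheap only near the origin, so the central quantity is a hitting probability. For $0<s\le1$ define
\[
\sigma_s=\inf\{t:|x_t|<s\}\ge1,\qquad p(s)=\PP(\sigma_s<\zeta),
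\]
and let $\delta=\min\{1,|v|/|x|\}$ be the relative deviation from the optimal control.

\begin{lemma}[One step estimates]\label{lem:step}
Let $\|\theta'-\theta\|\le1$, $x\ne0$ and $|x|\ge\omega$. Let $x'$ be the successor of $z=(x,u)$ under $\theta'$.

(i) On the ball of radius $|z|$ about $0$, the density of $x'$ lies between $c|z|^{-d}$ and $C|z|^{-d}$.

(ii) For a constant $L$,
\[
|\gamma\E h(x')-h(x)|\le L\big(\delta+\|\theta'-\theta\|+\omega/|x|\big)h(x).
\]
\end{lemma}

The next lemma is the key step. Part (i) says that, beyond the visits that occur anyway, each visit to the ball of radius $s$ costs at least $cs^2$. This is also the order of the cost of a probe inside that ball.

\begin{lemma}[Upper bounds on $p(s)$]\label{lem:hitup}
Let $s\in(0,1]$ with $s\ge\omega$, and let the system be $\theta$.

(i) Every policy satisfies $p(s)\le C\big(s^\beta+r(\pi)/s^2\big)$.

(ii) There is $\alpha_0\in(0,1)$ with the following property. If $\pi=\Nor(-Kx,\Sigma)$ with $\|K-K^*\|\le\alpha\le\alpha_0$ and $\Tr\Sigma\le s^2$, then $p(s)\le Cs^{\beta-C\alpha}$.
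\end{lemma}

Define the information of a policy by
\[
\mathcal I(\pi)=\E_\theta\sum_{t<\zeta}\frac{|v_t|^2}{|z_t|^2+\omega^2}.
\]

\begin{lemma}[Information versus excess cost]\label{lem:info}
In each class, $\mathcal I(\pi)\le C\psi(r(\pi))$, where $\psi$ is the increasing concave function
\begin{gather*}
\psi_{\rm lin}(r)=r,\qquad\psi_{\rm all}(r)=\min\{r^{\frac\beta{2+\beta}},\,r\omega^{-2}\},\\
\psi_{\rm Gauss}(r)=\begin{cases}\min\{r^{\beta/2},\,r\omega^{\beta-2}\},&\beta<2,\\ r\log(e+1/r),&\beta=2,\\ r,&\beta>2.\end{cases}
\end{gather*}
The terms containing $\omega$ are omitted when $\omega=0$.
\end{lemma}

We also need a second system that can be distinguished from $\theta$ only through $\mathcal I$. For this we assume $A\neq BK^*$. In the model of \cite{Diaz} we have $A-BK^*=A(1-\gamma PBH^{-1}B^\top)$ and $H\succ\gamma PB^\top B$, so the assumption says only that $A\ne0$.

\begin{lemma}[A confusing system]\label{lem:pair}
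Suppose $A\ne BK^*$. There is $c_1>0$ such that, for all small $\varepsilon>0$, some $\theta_\varepsilon$ with $\|\theta_\varepsilon-\theta\|\le C\varepsilon$ has the following properties for every policy $\pi$.

(i) $r_\theta(\pi)+r_{\theta_\varepsilon}(\pi)\ge c_1\varepsilon^2$.

(ii) The laws of one episode satisfy $\mathrm{KL}(\PP^\pi_\theta\,\|\,\PP^\pi_{\theta_\varepsilon})\le C\varepsilon^2\mathcal I(\pi)$.
\end{lemma}

These lemmas give the first main result.

\begin{theorem}[Regret lower bounds]\label{thm:lower}
Suppose $A\neq BK^*$. There are $c>0$ and $N_1$ such that the following holds for all $N\ge N_1$ and $\omega\in[0,1]$. Fix one of the three classes and let $\rho$ be its rate in \eqref{eq:rates}, except that $\rho=\sqrt{N/\log N}$ for the Gaussian class at $\beta=2$. Then every learner in the class satisfies
\[
\sup_{\theta'\in\Theta_N}\PP_{\theta'}(\Reg_N\ge c\rho)\ge\frac14 .
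\]
This holds even if the learner knows $N$, the set $\Theta_N$ and the law of $W$.
\end{theorem}

\begin{proof}
We first note that
\begin{equation}\label{eq:balance}
\rho\,\psi(\rho/N)\le C .
\end{equation}
Indeed, the equation $y\,\varphi(y/N)=1$ has the solution $y=N^{\nu/(1+\nu)}$ for $\varphi(r)=r^\nu$, and $y=\chi\sqrt N$ for $\varphi(r)=r/\chi^2$. These solutions are the summands of $\rho$. Bound $\rho$ by twice its largest summand, and $\psi$ by the corresponding $\varphi$. In the exceptional case, $\rho\psi(\rho/N)=\log(e+N/\rho)/\log N\le C$.

Let $a\in(0,1)$ be a small constant, and define $\varepsilon$ by $c_1\varepsilon^2N=2a\rho$. Since $\rho\le2\sqrt N$, Lemma \ref{lem:pair} applies and $\theta_\varepsilon\in\Theta_N$ for large $N$. Consider the event
\[
\mathcal E=\Big\{\sum_{k\le N}r_\theta(\pi_k)<a\rho\Big\}.
\]
Under $\theta$ the regret is at least $a\rho$ outside $\mathcal E$. Under $\theta_\varepsilon$ it is at least $a\rho$ on $\mathcal E$, by Lemma \ref{lem:pair}(i).

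Modify the learner as follows. At the first $k$ for which its proposal would make $\sum_{i\le k}r_\theta(\pi_i)\ge a\rho$, it discards the proposal and plays $u=-K^*x$ from then on. The modified learner belongs to the same class, and its policies $\tilde\pi_k$ always satisfy $\sum_kr_\theta(\tilde\pi_k)\le a\rho$. Under either system, the probability that it never switches equals the probability of $\mathcal E$ for the original learner.

By the chain rule, Lemmas \ref{lem:info} and \ref{lem:pair}(ii), the concavity of $\psi$ and \eqref{eq:balance}, the two laws of its history have divergence at most
\[
C\varepsilon^2\,\E_\theta\sum_{k\le N}\psi\big(r_\theta(\tilde\pi_k)\big)\le C\varepsilon^2N\psi(a\rho/N)\le Ca\,\rho\,\psi(\rho/N)\le Ca .
\]
Choose $a$ so that this is at most $1/2$. Pinsker's inequality gives $\PP_\theta(\mathcal E^c)+\PP_{\theta_\varepsilon}(\mathcal E)\ge1/2$, and one of the two terms is at least $1/4$.
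\end{proof}

\section{Optimal Regret of Sample Based Temperature Rules}\label{sec:upper}

In this section $A$, $B$ and the law of $W$ are unknown, and the learner is given neither $\beta$ nor $N$. As in \cite{Diaz}, it has an admissible gain $K_0$ and a perturbation radius. More precisely, it knows $\varrho>0$ such that $K_0+U\in\Omega$ whenever $\|U\|\le\varrho$. In a \emph{probing episode}, it draws $U$ uniformly from this ball, plays $u=-(K_0+U)x$, and records the transition $(z_1,x_2)$ if $\zeta\ge2$.

The learner uses only recorded transitions. If $(z,x')$ is the $i$-th of them, put
\begin{equation}\label{eq:LS}
Z_i=\frac{zz^\top}{|z|^2+\omega^2},\qquad Y_i=\frac{x'x'^\top-\omega^2I}{|z|^2+\omega^2},\qquad\widehat\M_j=\operatorname*{argmin}_{\mathcal L\ \text{linear}}\sum_{i\le j}\|Y_i-\mathcal L(Z_i)\|^2,
\end{equation}
with ties broken by least norm. Let $(K_j,H_j)$ be given by \eqref{eq:ARE} at the limit of the Riccati iteration for $\widehat\M_j$. If the iteration has no limit with $H_j\succeq R$, put $(K_j,H_j)=(K_0,R)$. A \emph{greedy episode} plays $u=-K_jx$ and records nothing.

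\begin{algorithm}[h]
\caption{Sample based exploration with the linear, Gaussian or gated rule}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} gain $K_0$, radius $\varrho$, burn-in size $j_0$, and one of the three rules.
\State Play probing episodes until $j_0$ transitions are recorded.
\For{stage $j=j_0,j_0+1,\dots$}
\State Compute $(K_j,H_j)$ from the $j$ recorded transitions.
\For{episode $i=1,2,\dots$, until an episode records a transition}
\State \textbf{Linear:} with probability $1/j$ play a probing episode, otherwise a greedy one.
\State \textbf{Gaussian:} set $s^2=\max\{1/j,\omega^2\}$. With probability $1/(js^2)$ play
\State \qquad $\Nor(-K_jx,\frac{s^2}2H_j^{-1})$ and record the transition at time $\sigma_s$, if $\sigma_s<\zeta$.
\State \qquad Otherwise play a greedy episode.
\State \textbf{Gated:} set $s^2=\min\{i/j,1\}$. If $s<\omega$ play a greedy episode. Otherwise play
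\State \qquad $\Nor(-K_jx,\frac{s^2}2\one\{|x|<s\}H_j^{-1})$ and record the transition at time $\sigma_s$, if $\sigma_s<\zeta$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

When $\omega=0$, the Gaussian rule always plays the entropy regularized optimum of the estimated model, at temperature $\tau=1/j$. The gated rule uses the state-dependent temperature $s^2\one\{|x|<s\}$. It probes once the price $|x|^2$ falls below $i/j$, which is the order of the regret accumulated while waiting. This choice of threshold adapts to the unknown $\beta$.

The analysis starts with a converse of Lemma \ref{lem:hitup}(ii) that tolerates errors in the gain.

\begin{lemma}[Lower bound on $p(s)$]\label{lem:hitlow}
There is $\alpha_1>0$ with the following property. Let $s\in(0,1]$, $s\ge\omega$ and $\|\theta'-\theta\|+\|K-K^*\|\le\alpha\le\alpha_1$. Suppose that before time $\sigma_s$ the policy is $\Nor(-Kx,\Sigma)$ with $0\preceq\Sigma\preceq s^2R^{-1}$. Then, under $\theta'$,
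\[
p(s)\ge cs^{\beta+C\alpha}.
\]
Conditionally on $\sigma_s<\zeta$, the density of $x_{\sigma_s}/s$ on the unit ball lies between $c$ and $C$.
\end{lemma}

Let the true system be $\theta'\in\Theta_N$, with second moment map $\M'$, and put
\[
e_j=\min\{1,\|\widehat\M_j-\M'\|\}.
\]
For the proof only, we introduce the \emph{guarded run}. It follows Algorithm \ref{alg}, but computes $(K_j,H_j)$ from $\M'$ whenever $e_j>j^{-1/4}$. The next two lemmas concern this run, with $j_0$ and $N$ larger than a constant. Their constants do not depend on $j_0$. Let $\mathcal F_j$ be the history through the episode that records the $j$-th transition, and let $T_j$ be the number of episodes in stage $j$.

\begin{lemma}[Cost and length of a stage]\label{lem:stage}
Every stage ends almost surely, and the following bounds hold.

(i) Condition on the history before episode $i$ of stage $j$, and let $q$ be the probability that this episode records a transition. Its expected excess cost is at most $C\big(e_j^2+(1+iq)/j\big)$.

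(ii) For $j_0\le j\le N$ we have $\E[T_j\mid\mathcal F_j]\le C(j^\nu+\chi^2j)$, where
\[
(\nu,\chi)=\begin{cases}(1,\,0)&\text{for the linear rule},\\ (\beta/2,\ \omega^{1-\beta/2})&\text{for the Gaussian rule, if }\beta<2,\\ (\beta/(2+\beta),\ \omega)&\text{for the gated rule}.\end{cases}
\]
\end{lemma}

\begin{lemma}[Estimate of the second moment map]\label{lem:est}
For every $J\ge1$, $\E\sup_{j\ge J}e_j^2\le C/J$.
\end{lemma}

We can now match Theorem \ref{thm:lower}.

\begin{theorem}[Regret upper bounds]\label{thm:upper}
There are $C$ and $N_1$ such that the following holds for all $\kappa\in(0,1)$, $j_0\ge C/\kappa^2$, $N\ge N_1$, $\omega\in[0,1]$ and $\theta'\in\Theta_N$. With probability at least $1-\kappa$, Algorithm \ref{alg} satisfies
\[
\Reg_N\le C(j_0+\rho)/\kappa .
\]
Here $\rho=\rho_{\rm lin}$ for the linear rule, $\rho=\rho_{\rm all}$ for the gated rule, and $\rho=\rho_{\rm Gauss}$ for the Gaussian rule when $\beta<2$. When $\beta\ge2$, the linear rule is a Gaussian learner that attains $\rho_{\rm Gauss}$.
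\end{theorem}

\begin{proof}
Drive the actual and guarded runs by the same randomness. They agree unless $e_j>j^{-1/4}$ for some $j\ge j_0$ in the guarded run. Apply Markov's inequality and Lemma \ref{lem:est} on each block $[2^mj_0,2^{m+1}j_0)$. The probability of disagreement is at most
\[
\sum_{m\ge0}(2^{m+1}j_0)^{1/2}\frac{C}{2^mj_0}\le Cj_0^{-1/2}\le\frac\kappa2 .
\]
It remains to show that $\E\Reg_N\le C(j_0+\rho)$ for the guarded run. Another application of Markov's inequality then proves the theorem.

The burn-in takes $j_0/\gamma$ episodes on average, each of bounded cost. Let $\sum'$ run over the episodes $k\le N$ after the burn-in. Write $j_k$ for the stage of episode $k$, $i_k$ for its position in the stage, and $q_k$ for its conditional recording probability. Then
\[
\E{\sum}'\frac{i_kq_k}{j_k}=\E{\sum}'\frac{i_k}{j_k}\one\{\text{episode $k$ records}\}\le\E{\sum}'\frac1{j_k},
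\]
because a completed stage $j$ contributes $T_j/j$ to each of the last two sums. Lemma \ref{lem:stage}(i) therefore gives, for any integer $1\le J\le N$,
\begin{align*}
\E\Reg_N&\le Cj_0+C\,\E{\sum}'\Big(e_{j_k}^2+\frac1{j_k}\Big)\\
&\le Cj_0+C\sum_{j_0\le j\le J}\E\Big[T_j\Big(e_j^2+\frac1j\Big)\Big]+CN\Big(\E\sup_{j\ge J}e_j^2+\frac1J\Big)\\
&\le C\Big(j_0+J^\nu+\chi^2J+\frac NJ\Big).
\end{align*}
The last line uses Lemmas \ref{lem:stage}(ii) and \ref{lem:est}, and the $\mathcal F_j$-measurability of $e_j$. Take $J=\lceil\min\{N^{1/(1+\nu)},\sqrt N/\chi\}\rceil$. The bound becomes $C(j_0+N^{\nu/(1+\nu)}+\chi\sqrt N)$, which is $C(j_0+\rho)$ in each case.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} determine the three rates up to constants, with one exception. For Gaussian learners at $\beta=2$ they leave a factor $\sqrt{\log N}$. This case requires $d\ge3$, so it does not occur in the model of \cite{Diaz}. We have not tracked how the constants depend on the system, and they may be large when the multiplicative noise is weak.

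\section{Numerical Example}\label{sec:example}

We evaluate the exponents for a family whose ARE can be solved by hand. The numbers come from a closed formula and involve no simulation. Let $n=d$, $A=B=I$ and $\omega=0$. Let $W$ have independent entries, with variance $0.16/d$ in the state columns and $0.36/d$ in the control columns. Set
\[
Q=(1-0.66\gamma)I,\qquad R=0.64\gamma I .
\]
Then $P=I$, $H=2\gamma I$ and $K^*=I/2$ solve \eqref{eq:ARE}, and $A\neq BK^*$. For $|x|=1$ we have $Fx\sim\Nor(x/2,I/(4d))$. Rotational invariance and Jensen's inequality give $\lambda(b)=\E|Fx|^{-b}\ge2^{b/2}$. So for every $b\in(0,d)$, the discount factor $\gamma=1/\lambda(b)$ lies in $(0,1)$ and yields $\beta=b$. In particular, every number in $(0,\frac d{2d+2})$ is the optimal regret exponent of some system of dimension $d$.

For $d=1$, the formula for absolute moments of a normal variable reads
\[
\lambda(b)=2^{b/2}\pi^{-1/2}\,\Gamma\big(\tfrac{1-b}2\big)\,{}_1F_1\big(\tfrac b2;\tfrac12;-\tfrac12\big).
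\]
It gives the following regret exponents.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\gamma$ (rounded)&$\beta$&linear&Gaussian&unrestricted\\ \hline
$0.208$&$4/5$&$1/2$&$2/7$&$2/9$\\
$0.517$&$1/2$&$1/2$&$1/5$&$1/6$\\
$0.908$&$1/10$&$1/2$&$1/21$&$1/22$\\ \hline
\end{tabular}
\end{center}
In this family $\beta\le2\log_2(1/\gamma)$. As $\gamma\to1$, the last two exponents tend to zero, while gain perturbation stays at $1/2$.

\appendix

\section{Proofs in Section \ref{sec:form}}

\subsection{Proof of Lemma \ref{lem:ARE}}
\begin{proof}
We have $\M(zz^\top)\succeq\Phi(z)\succeq c|z|^2I$. Hence every $\M'$ near $\M$ preserves positive semidefiniteness, and so does its adjoint. The derivative of $\Ric$ at $P$ is $X\mapsto\gamma\E F^\top XF$, which has spectral radius below one. The implicit function theorem gives a positive definite solution that depends smoothly on $\M'$.

The uniqueness argument in Theorem \ref{thm:opt} uses only positivity, so it applies to $\M'$. By monotonicity, the iterates from $0$ increase and stay below this solution. They therefore converge to it. Positivity also gives $H\succeq R$.
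\end{proof}

\subsection{Proof of Lemma \ref{lem:beta}}
\begin{proof}
For $|x|=1$, let $\phi_x$ be the density of $Fx$. These densities form a compact family of nondegenerate Gaussians. For $0\le b<d$, the operator
\[
\varphi\mapsto\E\big[|Fx|^{-b}\varphi(Fx/|Fx|)\big]
\]
on continuous functions on the unit sphere has the kernel $\int_0^\infty a^{d-1-b}\phi_x(ay)\,da$ with respect to surface measure (counting measure if $d=1$). This kernel is continuous and strictly positive. By Appendix \ref{app:KR}, the operator has a strictly positive continuous eigenfunction $\varphi_b$. Normalize $\min\varphi_b=1$, and call the eigenvalue $\lambda(b)$.

The function $h_b(x)=|x|^{-b}\varphi_b(x/|x|)$ satisfies $\E h_b(Fx)=\lambda(b)h_b(x)$. Iterating, $\E|F_t\cdots F_1x|^{-b}$ is within a constant factor of $\lambda(b)^t|x|^{-b}$. This identifies the limit. By H\"older's inequality, $\log\lambda$ is convex on $[0,d)$, and hence continuous on $(0,d)$.

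Evaluating the eigenvalue equation at a minimizer and a maximizer of $\varphi_b$ gives
\[
\min_{|x|=1}\E|Fx|^{-b}\le\lambda(b)\le\max_{|x|=1}\E|Fx|^{-b}.
\]
Both bounds tend to $1=\lambda(0)$ as $b\to0$. The lower bound tends to infinity as $b\to d$, because $\phi_x\ge c$ on the unit ball. A continuous convex function with these limits takes the value $\log(1/\gamma)>0$ exactly once. This defines $\beta$, and we take $h=h_\beta$.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
The law of $x'$ is $\Nor(\theta'z,\Phi(z)+\omega^2I)$. Both claims are invariant under a common rescaling of $(z,\omega)$.

For (i), scale to $|z|=1$. Then $\omega\le1$, the mean is bounded, and the covariance lies between $cI$ and $CI$.

For (ii), scale to $|x|=1$, so that again $\omega\le1$. The function $h$ is bounded outside the unit ball, and it is locally integrable because $\beta<d$. Differentiating the Gaussian density shows that $\gamma\E h(x')$ is continuously differentiable in $(x,v,\theta',\omega)$. It equals $h(x)\ge1$ at $(v,\theta',\omega)=(0,\theta,0)$. By compactness, the claim holds for $|v|\le1$. If $|v|>1$, then $\delta=1$. The covariance is at least $cI$, so the density of $x'$ is bounded and $\E h(x')\le C$. This proves the claim in the remaining case.
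\end{proof}

\subsection{Proof of Lemma \ref{lem:hitup}}
\begin{proof}
Put $y_t=s^\beta h(x_t)$ for $t<\zeta$, and $y_t=0$ for $t\ge\zeta$. For $t<\zeta$,
\begin{equation}\label{eq:sy}
\omega/|x_t|\le s/|x_t|\le y_t^{1/\beta}.
\end{equation}
In particular $y_{\sigma_s}>1$ on the event $\sigma_s<\zeta$.

\textbf{A concave test function.}
Let $a=\min\{1,1/(3\beta)\}$, $\bar y=4^{-1/a}$ and $0\le\eta\le a/2$. Define
\[
g(y)=y^{1-\eta}-y^{1+a}\quad(0\le y\le\bar y),\qquad g(y)=g(\bar y)\quad(y>\bar y).
\]
On $(0,\bar y]$ we have $g'\ge\frac12-2y^a\ge0$ and $g(y)\ge3y/4$. Thus $g$ is concave and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g(y)\le y^{1-\eta}$. Put $c_a=(\gamma^{-a}-1)/2$. Fix $y_*>0$, independent of $\eta$, such that
\[
(1+2L)y_*\le\gamma\bar y,\qquad Ly_*^a\le c_a .
\]
Since $1/\beta-\eta\ge2a$, we have
\begin{equation}\label{eq:absorb}
Ly^{1-\eta+1/\beta}\le c_ay^{1+a}\qquad(0\le y\le y_*).
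\end{equation}

\textbf{Drift inequality.}
Suppose $0<y:=y_t\le y_*$, so that $|x_t|\ge s\ge\omega$. Condition on the history including $u_t$, and put $\vartheta=L(\delta_t+y^{1/\beta})\le2L$. By Lemma \ref{lem:step}(ii) and \eqref{eq:sy},
\[
\E\,s^\beta h(x_{t+1})\le(1+\vartheta)y/\gamma\le\bar y .
\]
The episode continues with probability $\gamma$. Jensen's inequality gives
\[
\E g(y_{t+1})\le\gamma g\big((1+\vartheta)y/\gamma\big)\le\gamma^\eta(1+\vartheta)y^{1-\eta}-\gamma^{-a}y^{1+a}.
\]
Together with \eqref{eq:absorb}, this yields
\begin{equation}\label{eq:drift}
\E g(y_{t+1})-g(y)\le\big(\gamma^\eta(1+L\delta_t)-1\big)y^{1-\eta}-c_ay^{1+a}.
\end{equation}
Stop the bounded process $g(y_t)$ when $y_t$ first exceeds $y_*$. On the event $\sigma_s<\zeta$, its final value is at least $g(y_*)\ge3y_*/4$. Its initial value is at most $Cs^{\beta(1-\eta)}$.

\textbf{Arbitrary policies.}
Take $\eta=0$. Since $y^{1+a}\ge y^2$, the right side of \eqref{eq:drift} is at most
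\[
L\delta_ty-c_ay^2\le\frac{L^2\delta_t^2}{4c_a}\le\frac{C|v_t|^2}{s^2}.
\]
Sum up to the stopping time and use \eqref{eq:excess}. We get $\frac34y_*p(s)\le Cs^\beta+Cr(\pi)/s^2$, which is (i).

\textbf{Gaussian policies.}
Here $\E[\delta_t\mid x_t]\le\alpha+s/|x_t|\le\alpha+y^{1/\beta}$. Choose $\eta$ by $\gamma^\eta(1+L\alpha)=1$. Then $\eta\le C\alpha\le a/2$ when $\alpha_0$ is small. Average \eqref{eq:drift} over $u_t$ and apply \eqref{eq:absorb} once more. The stopped process is a supermartingale, so $\frac34y_*p(s)\le Cs^{\beta(1-\eta)}$. This is (ii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:info}}
\begin{proof}
Write $r=r(\pi)$. We may assume $0<r<\infty$. Since $|v|\le C|z|$ and $|x|\le|z|$,
\begin{equation}\label{eq:Imin}
\mathcal I(\pi)\le C\,\E\sum_{t<\zeta}\min\Big\{1,\frac{|v_t|^2}{|x_t|^2+\omega^2}\Big\}\le C .
\end{equation}
Let $O(s)=\E\#\{t<\zeta:|x_t|<s\}$. Always $O(s)\le1/(1-\gamma)$. For $s\le1$, memorylessness of $\zeta$ gives $O(s)\le p(s)/(1-\gamma)$.

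\textbf{Arbitrary policies.}
By \eqref{eq:excess}, $\mathcal I\le Cr/\omega^2$ when $\omega>0$. Put $s=r^{1/(2+\beta)}$, so that $r/s^2=s^\beta$. It remains to show $\mathcal I\le Cs^\beta$. If $s<\omega$, this follows from $r/\omega^2\le r/s^2$. If $s>1$, it follows from \eqref{eq:Imin}. Otherwise split the sum in \eqref{eq:Imin} according to whether $|x_t|<s$. Lemma \ref{lem:hitup}(i) gives
\[
\mathcal I\le C\big(O(s)+r/s^2\big)\le Cs^\beta .
\]

\textbf{Linear and Gaussian policies.}
Put $\alpha^2=\|K-K^*\|^2+\Tr\Sigma$. The term $t=0$ of \eqref{eq:excess} gives $\alpha^2\le Cr$. Also $\E[|v_t|^2\mid x_t]\le\alpha^2|x_t|^2+\Tr\Sigma$. By \eqref{eq:Imin} and Jensen's inequality,
\[
\mathcal I\le C\alpha^2+C\,\E\sum_{t<\zeta}\min\Big\{1,\frac{\Tr\Sigma}{|x_t|^2+\omega^2}\Big\}.
\]
For $\Sigma=0$ this is the linear bound.

If $\alpha>\alpha_0$, then $\psi_{\rm Gauss}(r)\ge c$ and \eqref{eq:Imin} suffices. Otherwise put $s_0=\max\{\alpha,\omega\}\le1$. The last summand is at most
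\[
\frac{\alpha^2}{\max\{s_0,|x_t|\}^2}=2\alpha^2\int_{s_0}^\infty\one\{|x_t|<s\}\,s^{-3}\,ds .
\]
For $s_0\le s\le1$, Lemma \ref{lem:hitup}(ii) gives $O(s)\le Cs^\beta\alpha^{-C\alpha}\le Cs^\beta$. Hence
\[
\mathcal I\le C\alpha^2\Big(1+\int_{s_0}^1s^{\beta-3}\,ds\Big)\le C\psi_{\rm Gauss}(\alpha^2)\le C\psi_{\rm Gauss}(r).
\]
The middle inequality follows by integrating in the three cases $\beta<2$, $\beta=2$ and $\beta>2$. The last one uses $\alpha^2\le Cr$ and concavity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pair}}
\begin{proof}
Choose $\Delta\in\RR^{d\times n}$ with $\Delta^\top P(A-BK^*)\ne0$, and put
\[
\theta_\varepsilon=[\,A+\varepsilon\Delta K^*\quad B+\varepsilon\Delta\,].
\]
Given $z$, the two transition laws have the same covariance $\Phi(z)+\omega^2I\succeq c(|z|^2+\omega^2)I$. Their means differ by $\varepsilon\Delta v$. Their divergence is therefore at most $C\varepsilon^2|v|^2/(|z|^2+\omega^2)$, and the chain rule gives (ii).

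For $(\theta',K)$ near $(\theta,K^*)$, form $M$ and $F_K$ from $\theta'$, and let $M_u$ be the last $n$ columns of $M$. Let $P_K$ solve $P_K=Q+K^\top RK+\gamma\E F_K^\top P_KF_K$, and put
\[
E(\theta',K)=RK-\gamma\,\E[M_u^\top P_KF_K].
\]
This function is smooth. By \eqref{eq:ARE}, it vanishes when $K$ is the optimal gain of $\theta'$. Passing from $\theta$ to $\theta_\varepsilon$ leaves $F_{K^*}$ and $P_{K^*}$ unchanged and adds $\varepsilon\Delta$ to $M_u$. Thus
\[
E(\theta_\varepsilon,K^*)=-\gamma\varepsilon\Delta^\top P(A-BK^*).
\]
The optimal gain $K^*_\varepsilon$ of $\theta_\varepsilon$ tends to $K^*$ by Lemma \ref{lem:ARE}. Since $E$ is locally Lipschitz, $\|K_\varepsilon^*-K^*\|\ge c\varepsilon$.

Finally, $(x_0,u_0)$ has the same law under both systems. Keeping the term $t=0$ in \eqref{eq:excess}, we obtain
\[
r_\theta(\pi)+r_{\theta_\varepsilon}(\pi)\ge c\,\E\big[|u_0+K^*x_0|^2+|u_0+K_\varepsilon^*x_0|^2\big]\ge\frac c2\,\E|(K^*_\varepsilon-K^*)x_0|^2\ge c_1\varepsilon^2.\qedhere
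\]
\end{proof}

\section{Proofs in Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:hitlow}}
\begin{proof}
\textbf{Entrance distribution.}
Let $s\le s'\le1$, and let $\phi_z$ be the transition density. On the event $\sigma_{s'}<\zeta$, the entrance point has the unnormalized density
\[
x\mapsto\gamma\sum_{t\ge0}\E\big[\one\{t<\sigma_{s'},\,t<\zeta\}\,\phi_{z_t}(x)\big],\qquad|x|<s'.
\]
In every term, $|z_t|\ge|x_t|\ge s'\ge\omega$. By Lemma \ref{lem:step}(i), this density varies by a bounded factor over the ball. So the conditional density of $x_{\sigma_{s'}}/s'$ lies between $c$ and $C$. The case $s'=s$ is the second claim.

\textbf{A convex test function.}
Define $y_t$ as in the proof of Lemma \ref{lem:hitup}. Fix $0<a\le\min\{1,1/(2\beta)\}$ with $(1+a)\beta<d$. Define $\eta$ by $\gamma^{-\eta}(1-2L\alpha)=1$, and take $\alpha_1$ so small that $\eta\le C\alpha\le a/2$. Put
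\[
V(y)=y^{1+\eta}+y^{1+a}.
\]
Let $t<\min\{\sigma_s,\zeta\}$, write $y=y_t$, and condition on the history before $u_t$ is drawn. Then $\E\delta_t\le\|K-K^*\|+Cs/|x_t|$. By Lemma \ref{lem:step}(ii) and \eqref{eq:sy},
\[
\gamma\,\E\,s^\beta h(x_{t+1})\ge(1-L\alpha-Cy^{1/\beta})\,y .
\]
For $1\le m\le2$ and $\vartheta\ge0$ we have $(1-\vartheta)_+^m\ge1-2\vartheta$. Jensen's inequality therefore gives
\[
\E y_{t+1}^m\ge\gamma^{1-m}(1-2L\alpha-Cy^{1/\beta})\,y^m .
\]
Add the cases $m=1+\eta$ and $m=1+a$. For $y\le1$ we get
\[
\E V(y_{t+1})-V(y)\ge(\gamma^{-a/2}-1)y^{1+a}-Cy^{1+2a}.
\]
This is nonnegative when $y$ is below a constant. Since $y_t\le C(s/|x_t|)^\beta$, there is a constant $\Lambda\ge1$ such that the drift is nonnegative whenever $|x_t|\ge\Lambda s$.

\textbf{Optional stopping.}
If $\Lambda s>1$, one step suffices. With probability at least $1/2$ we have $1\le|z_0|\le C$, so Lemma \ref{lem:step}(i) gives $p(s)\ge cs^d\ge c\Lambda^{-d}$.

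Otherwise put $\sigma=\sigma_{\Lambda s}$. The process $V(y_{t\wedge\sigma})$ is a submartingale. It is bounded before $\sigma$, and it vanishes from time $\zeta$ on if $\zeta\le\sigma$. The entrance density is bounded and $(1+a)\beta<d$, so $\E[V(y_\sigma)\mid\sigma<\zeta]\le C$. Since $y_0\ge s^\beta$, for every $t$ we have
\[
s^{\beta(1+\eta)}\le\E V(y_{t\wedge\sigma})\le Cp(\Lambda s)+C\gamma^t .
\]
Let $t\to\infty$. The lower bound on the entrance density gives $p(s)\ge c\Lambda^{-d}p(\Lambda s)\ge cs^{\beta+C\alpha}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stage}}
\begin{proof}
Let $K'$ be the optimal gain of $\theta'$. In the guarded run, Lemma \ref{lem:ARE} gives
\begin{equation}\label{eq:guard}
\|K_j-K'\|\le C\min\{e_j,j^{-1/4}\},\qquad R\preceq H_j\preceq CI .
\end{equation}
Hence Lemma \ref{lem:hitlow} applies with $\alpha=C(j^{-1/4}+1/\log N)$. Every threshold in stage $j$ satisfies $s\ge j^{-1/2}$. For each fixed $j$, the recording probability is therefore bounded away from zero once $i\ge j$, and the stage ends almost surely. For $j\le N$ we have $\alpha\log(1/s)\le C$, so the non-greedy episodes of the Gaussian and gated rules satisfy
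\begin{equation}\label{eq:ps}
p(s)\ge cs^\beta .
\end{equation}

\textbf{Cost.}
The gains $K_0+U$ form a compact subset of $\Omega$. By continuity, a probing episode costs at most $C$ for all $\theta'\in\Theta_N$ when $N$ is large.

Every other episode plays $u_t=-K_jx_t+\xi_t$, where $\xi_t$ is conditionally centered with bounded covariance. As $(\theta',K_j)$ is close to $(\theta,K^*)$,
\[
\gamma\,\E[x_{t+1}^\top Px_{t+1}\mid x_t]\le x_t^\top Px_t-\tfrac12x_t^\top Qx_t+C .
\]
Multiplying by $\gamma^t$ and summing gives $\E\sum_{t<\zeta}|x_t|^2\le C$. By \eqref{eq:guard} and \eqref{eq:excess} for $\theta'$, the excess cost is at most $Ce_j^2+C\,\E\sum_{t<\zeta}|\xi_t|^2$.

The linear rule probes with probability $1/j$, which adds $C/j$. The Gaussian rule adds $Cs^2$ with probability $1/(js^2)$, which is again $C/j$. Under the gated rule $\xi_t=0$ before $\sigma_s$, so $\E\sum_{t<\zeta}|\xi_t|^2\le Cs^2q\le Ciq/j$. This proves (i).

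\textbf{Length.}
Under the linear rule, each episode records with probability $\gamma/j$. Under the Gaussian rule, \eqref{eq:ps} shows that it records with probability at least $cs^{\beta-2}/j$. For $\beta<2$ this gives
\[
\E[T_j\mid\mathcal F_j]\le Cjs^{2-\beta}\le C(j^{\beta/2}+\omega^{2-\beta}j).
\]
Under the gated rule, consider the episodes with $i\ge\max\{j^{\beta/(2+\beta)},\omega^2j\}$. They have $s\ge\omega$ and $s\ge j^{-1/(2+\beta)}$. By \eqref{eq:ps}, each records with probability at least $cj^{-\beta/(2+\beta)}$. Hence $\E[T_j\mid\mathcal F_j]\le C(j^{\beta/(2+\beta)}+\omega^2j)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}
\begin{proof}
\textbf{Nondegeneracy of the design.}
We claim that every symmetric matrix $S$ satisfies
\begin{equation}\label{eq:design}
\E[\langle Z_i,S\rangle^2\mid\mathcal F_{i-1}]\ge c_2\|S\|^2
\end{equation}
for a constant $c_2>0$. It suffices to prove this after conditioning on which episode records the transition and on the history before that episode.

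Suppose the transition is recorded at time $\sigma_s$. By Lemma \ref{lem:hitlow}, $x/s$ has density at least $c$ on the unit ball. Given $x$, the law of $u/s$ is $\Nor(-K_jx/s,H_j^{-1}/2)$. By \eqref{eq:guard}, $\tilde z=z/s$ has density at least $c$ on the unit ball of $\RR^{d+n}$. On that ball $|\langle Z_i,S\rangle|\ge|\tilde z^\top S\tilde z|/2$, because $\omega\le s$. A nonzero quadratic form cannot vanish on an open set, so \eqref{eq:design} follows by compactness of $\{\|S\|=1\}$.

In a probing episode, Lemma \ref{lem:step}(i) shows that $(x_1,U)$ has density at least $c$ on $\{|x_1|\le1,\|U\|\le\varrho\}$. There $z_1=(x_1,-(K_0+U)x_1)$ is bounded, and its range has nonempty interior. The same argument applies.

\textbf{Martingale bounds.}
Put
\[
\mathcal G_j=\sum_{i\le j}Z_i\otimes Z_i,\qquad\mathcal S_j=\sum_{i\le j}(Y_i-\M'(Z_i))\otimes Z_i,\qquad\mathcal D_j=\mathcal G_j-\sum_{i\le j}\E[Z_i\otimes Z_i\mid\mathcal F_{i-1}].
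\]
The decision to record a transition does not depend on the noise of that transition. Given the past and $z$, the matrix $Y_i$ has mean $\M'(Z_i)$ and bounded second moment. Also $\|Z_i\|\le1$. So $\mathcal S_j$ and $\mathcal D_j$ are martingales whose increments have bounded second moments.

By \eqref{eq:design}, $\mathcal G_j\succeq(c_2j-\|\mathcal D_j\|)I$. If $\|\mathcal D_j\|\le c_2j/2$, then $\widehat\M_j-\M'=\mathcal S_j\mathcal G_j^{-1}$ has norm at most $2\|\mathcal S_j\|/(c_2j)$. Otherwise $e_j\le1\le2\|\mathcal D_j\|/(c_2j)$. In both cases
\[
e_j^2\le C(\|\mathcal S_j\|^2+\|\mathcal D_j\|^2)/j^2 .
\]
Doob's inequality on the blocks $[2^mJ,2^{m+1}J]$ now gives
\[
\E\sup_{j\ge J}e_j^2\le C\sum_{m\ge0}\frac{2^{m+1}J}{(2^mJ)^2}\le\frac CJ.\qedhere
\]
\end{proof}

\section{Standard Spectral and Probabilistic Tools}

\subsection{Positive kernels}\label{app:KR}
Let $X$ be a compact metric space with a finite measure of full support. An integral operator on $C(X)$ with a continuous, strictly positive kernel has a strictly positive continuous eigenfunction with a positive eigenvalue. This is Jentzsch's theorem, a special case of the Krein--Rutman theorem \cite{Krein}.

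\subsection{Relative entropy}
For $S\succ0$, the divergence between $\Nor(m,S)$ and $\Nor(m',S)$ is $\frac12(m-m')^\top S^{-1}(m-m')$. When one learner interacts with two systems, the chain rule expresses the divergence of the histories as the expected sum, under the first system, of the divergences of the observed transitions. Pinsker's inequality states that $|\PP(\mathcal E)-\PP'(\mathcal E)|\le\sqrt{\mathrm{KL}(\PP\|\PP')/2}$ for every event $\mathcal E$.

\subsection{Doob's inequality}
A square integrable martingale $X_j$ in a Euclidean space, with $X_0=0$, satisfies
\[
\E\max_{j\le J}\|X_j\|^2\le4\sum_{j\le J}\E\|X_j-X_{j-1}\|^2 .
\]

\end{document}
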